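# Bounded Cumulative Scores for Agents with Arbitrary Risk Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**

A principal wants to pay a forecaster the sum of his scores on $T$ successive events, but does not know his attitude toward risk. The events may be dependent in any way, and the forecaster reports their joint distribution. The usual remedy, a lottery, makes him truthful but moves his payment away from his score by an amount of order $T$. For the quadratic rule, I construct a scheme under which the truth is strictly optimal for every agent who respects first order stochastic dominance, and which pays a truthful agent his score up to an expected error of $3\log T+9$. For binary events and every bounded, nontrivial proper scoring rule, I determine the smallest such error up to a constant factor. It is $T$ times the largest value, under the rule, of a fair binary signal whose correlation with the event is at most $\sqrt{\log T/T}$. It ranges from $\log T$ to $\sqrt{T\log T}$, and knowing that the agent is risk averse does not change its order. For the same rules, schemes that use only the forecasts at realized histories have an error of order $T$.

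## 1 Introduction

Consider a principal who hires an agent to forecast $T$ successive events. Each forecast is conditional on the earlier outcomes and is graded by a proper scoring rule. She would like to pay him his total score. This works if he is risk neutral. Otherwise he hedges, and his reports are biased (Winkler and Murphy, 1970; Kadane and Winkler, 1988).

The standard remedy converts the score into a probability of winning a fixed prize (Roth and Malouf, 1979; Allen, 1987; Karni, 2009; Hossain and Okui, 2013). The agent is then truthful whatever his risk preferences, but he no longer receives anything like his score. A total that lies between $0$ and $T$, and is often predictable to within $\sqrt T$, becomes a gamble between $0$ and $T$. Paying for one event drawn at random, the design analyzed by Azrieli et al. (2018), has the same drawback. A separate lottery for each event reduces the noise to order $\sqrt T$ and is truthful when the events are independent. With dependent events the later lotteries give the agent a stake in the earlier outcomes, and hedging returns.

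Lambert (2011) characterizes the schemes that elicit the probability of one event under all risk preferences: for every $x$, the chance of receiving more than $x$ must be a proper scoring rule. He shows that deterministic payments are nearly useless, and observes that the characterization allows many schemes besides the familiar lotteries. This leaves open how much randomness is needed. Liu and Saona (2026) obtain a similar impossibility for deterministic payments within the exponential utility family, and design optimal rules when risk aversion is known. Zhang et al. (2025) and Chen et al. (2026) look for less noisy schemes in peer prediction, under assumptions on the information structure such as independent tasks.

This paper asks how close the payment to a truthful agent can be to his total score, when the truth must be exactly optimal for all risk preferences and all beliefs. I call the largest expected distance between the two the *distortion*.

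The first result is that, for the quadratic rule, the distortion can be held to $3\log T+9$. The bound holds for every dependence among the events and every finite number of outcomes per event. It extends to all bounded proper rules that satisfy a Lipschitz condition. Thus robustness to risk preferences requires far less noise than independent lotteries produce.

The second result gives the exact order of the least distortion for binary events and every bounded, nontrivial proper rule. The order is set by how much the rule rewards weak information. It is $\log T$ for the quadratic rule and $\sqrt{T\log T}$ for the number of correct guesses. The lower bound holds even if only risk-averse agents need to be truthful.

Two restrictions matter. First, distortion is measured under truthful reporting, which is what determines the principal's cost, the agent's risk and his incentive to acquire information. After a lie the payment is stochastically dominated, but I do not claim that it is close to the score of the lie. Second, the agent reports his whole joint distribution in advance. I show that forecasts at unrealized histories cannot be dispensed with.

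The construction draws on several known ideas. An expected utility maximizer who faces a proper scoring rule reports his belief reweighted by marginal utility (Kadane and Winkler, 1988; Peysakhovich and Plagborg-Møller, 2012). Noise with a slowly varying density can create stochastic dominance (Pomatto et al., 2020). The exponential inequality that I use is Vovk's (1998) mixability. The main new step shows that properness keeps risk aversion from accumulating under backward induction. It is similar in spirit to Wilson's (1968) aggregation of risk tolerance.

Section 2 describes the model. Section 3 states the two main theorems. Section 4 applies them to common scoring rules, to common payment methods and to general decision tasks. The Appendix contains the proofs.

## 2 Setup

There are $T\ge2$ events, each with outcomes in a finite set $\Sigma$. A state is a sequence $\omega\in\Sigma^T$, and a history is an initial segment $\omega_{<t}$. Beliefs and reports are distributions on $\Sigma^T$. For a distribution $Q$ and a history $v$, the forecast $Q_v\in\Delta(\Sigma)$ is the conditional law of the next outcome, taken to be uniform if $v$ has probability zero. Logarithms are natural, and $\|z\|$ is the maximum norm.

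### 2.1 Scoring Rules

A scoring rule $s:\Delta(\Sigma)\times\Sigma\to\mathbb R$ is *proper* if $\sum_i p(i)s(q,i)$ is maximized at $q=p$ for every $p$. It is *strictly proper* if the maximizer is unique. The maximum $g(p)=\sum_ip(i)s(p,i)$ is convex in $p$. The rule is *nontrivial* if $g$ is not affine. Unless stated otherwise, $s$ takes values in $[0,1]$. The total score is
$$S(Q,\omega)=\sum_{t=1}^T s(Q_{\omega_{<t}},\omega_t).$$

For $z\in\mathbb R^\Sigma$, let $q^z$ be the distribution proportional to $q(i)e^{z(i)}$. The rule has *sensitivity at most $L$* if
$$|s(q^z,i)-s(q,i)|\le L\|z\|\qquad\text{for all } q,z,i.$$
Since mean absolute deviation is at most standard deviation,
$$\sum_i\Big|\frac{d}{d\tau}q^{\tau z}(i)\Big|\le\|z\|. \tag{1}$$
Hence the quadratic rule $s(q,i)=1-\frac12\sum_j(q(j)-\mathbf 1\{i=j\})^2$, whose partial derivatives lie in $[-1,1]$, has sensitivity at most $1$.

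### 2.2 Compensation Structures

A compensation structure assigns to each report $Q$ and state $\omega$ a random payment $X(Q,\omega)$ with finite mean. As in Lambert (2011), an agent with belief $P$ cares only about the overall distribution of his payment when $\omega$ is drawn from $P$.

The structure is *first order incentive compatible* if
$$\Pr\nolimits_P\big(X(P,\omega)>x\big)\ge\Pr\nolimits_P\big(X(Q,\omega)>x\big)\qquad\text{for all }P,Q,x. \tag{2}$$
It is *strictly* so if, whenever $Q\ne P$, the inequality is strict for some $x$. The truth is then uniquely optimal for every preference that is strictly monotone in first order stochastic dominance, whether or not it has the expected utility form.

The structure is *second order incentive compatible* if
$$\mathbb E_P\min\{X(P,\omega),x\}\ge\mathbb E_P\min\{X(Q,\omega),x\}\qquad\text{for all }P,Q,x. \tag{3}$$
This weaker condition holds whenever all agents with increasing concave utility are truthful. For a single binary event, (2) and (3) are the conditions in Lambert's Theorems 1 and 2.

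### 2.3 Distortion

The distortion of a structure, relative to $s$, is
$$\sup_P\ \mathbb E_P\,\big|X(P,\omega)-S(P,\omega)\big|.$$
Suppose it equals $d$. At every belief, a truthful agent with a 1-Lipschitz utility function values his payment within $d$ of his score, and the principal's expected cost is within $d$ of the expected score. The gain from any information acquired before reporting is preserved to within $2d$.

## 3 Compensation Structures of Least Distortion

**Theorem 1** *Let $s$ be a proper scoring rule with values in $[0,1]$ and sensitivity at most $L$, where $L\ge1$. There is a strictly first order incentive compatible structure, with payments in $[0,T]$, whose distortion is at most $L(3\log T+9)$.*

The structure can be described through a family of fictitious proxies. Fix a distribution function $F$ with a slowly varying density. Proxy $x$ holds the reported belief, has utility function $F$, starts with wealth $-x$, and is paid the plain score. He hedges optimally. The principal pays the real agent more than $x$ with probability equal to the realized utility of proxy $x$. Each proxy optimizes for the reported belief, so the agent wants to give all of them his true one.

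The difficulty is that these probabilities must decrease in $x$, or they do not define a payment. A proxy who starts poorer must therefore end poorer along every sequence of outcomes, although he hedges differently at each of the $T$ dates. A single event preserves the order of wealth if the proxies' value functions have small absolute risk aversion. Properness implies that risk aversion at a history is an average of its values at the next histories. It therefore stays small however long the horizon is.

The next result covers all bounded rules for binary events. Let $\Sigma=\{0,1\}$, and identify a forecast with the probability of outcome $1$. Define
$$J(\eta)=\max\Big\{\frac{g(r+h)+g(r-h)}2-g(r)\ :\ 0\le h\le\eta\sqrt{r(1-r)},\ \ r\pm h\in[0,1]\Big\}.$$
A fair binary signal that moves the probability of the event from $r$ to $r\pm h$ has correlation $h/\sqrt{r(1-r)}$ with the event. So $J(\eta)$ is the most that a risk-neutral forecaster can gain from such a signal when the correlation is at most $\eta$. Up to normalization, it is the second modulus of smoothness of Ditzian and Totik (1987).

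**Theorem 2** *Let $s$ be a nontrivial proper scoring rule for binary events with values in $[0,1]$, and let*
$$D_T=T\cdot J\Big(\sqrt{\tfrac{\log T}{T}}\Big).$$
*There are constants $c,C>0$, depending only on $s$, such that for all large $T$:*

1. *Some strictly first order incentive compatible structure with payments in $[0,T]$ has distortion at most $CD_T$.*
2. *Every second order incentive compatible structure has distortion at least $cD_T$.*

The lower bound comes from a constraint that all incentive compatible structures share. If a belief puts weight $a$ on a scenario, the distribution of payments under that belief must contain $a$ times the distribution under certainty of the scenario. When different scenarios lead to disjoint ranges of payments, these constraints determine the whole distribution. The agent then cannot be rewarded for knowing which scenario holds. The interval $[0,T]$ has room for polynomially many such ranges. So about $\log T$ bits of information go unrewarded, and spreading them over $T$ events produces a gain in score of order $D_T$.

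## 4 Implications for Common Methods

### 4.1 Common Scoring Rules

For binary events, Theorem 2 gives the following orders.

| Rule | $g(q)$, up to scale and a constant | Least distortion |
|---|---|---|
| Quadratic | $(q-\frac12)^2$ | $\log T$ |
| Power family, $0<\alpha<1$ | $\lvert q-\frac12\rvert^{1+\alpha}$ | $T^{(1-\alpha)/2}(\log T)^{(1+\alpha)/2}$ |
| Correct guesses | $\lvert q-\frac12\rvert$ | $\sqrt{T\log T}$ |

The first and last rows are the extremes. Let $H$ denote binary entropy.

**Corollary 1** *Under the assumptions of Theorem 2, the least distortion is of order at least $\log T$ and at most $\sqrt{T\log T}$. It is of order $\log T$ if and only if $g+MH$ is concave for some constant $M$.*

For smooth rules this condition is equivalent to mixability (van Erven et al., 2012). The two extreme rates are also the familiar regret rates for prediction with the advice of $T$ experts (Cesa-Bianchi and Lugosi, 2006).

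### 4.2 Payments Based on Realized Forecasts

Call a structure *path-based* if the law of $X(Q,\omega)$ depends only on $\omega$ and the $T$ forecasts $Q_{\omega_{<t}}$. A binarized total score is path-based. So are payment for a random event and a separate lottery for each event.

**Theorem 3** *Under the assumptions of Theorem 2, there is $c>0$ such that, for all large $T$, every path-based, second order incentive compatible structure has distortion at least $cT$.*

Within this class, the all-or-nothing lottery is optimal up to a constant factor. The improvement in Theorems 1 and 2 comes from asking what the agent would have forecast after histories that did not occur.

### 4.3 Paying for Every Task

Suppose that before each event, and knowing the earlier outcomes, the agent is to choose one of $m\ge2$ actions. Action $a$ earns $\pi(a,i)\in[0,1]$ if the outcome is $i$. Let $s(q,i)=\pi(a(q),i)$, where $a(q)$ maximizes expected earnings under $q$. Then $S(P,\omega)$ is what the agent would earn from all the tasks if he did not hedge.

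**Theorem 4** *For such a rule and any finite $\Sigma$, there is a strictly first order incentive compatible structure with payments in $[0,T]$ and distortion at most $C\sqrt{T\log T\log m}$, where $C$ is an absolute constant.*

A principal who elicits the joint distribution can thus pay for all the tasks, with an error per task that tends to zero, and give no incentive to hedge. The proofs of Theorems 1 and 4 are unchanged if the rule or the task varies with the history.

## Appendix

### Proof of Theorem 1

Replace $s$ by its mixture with the quadratic rule, with weight $1/T$ on the latter. The range and the sensitivity bound are preserved, and $S$ changes by at most $1$. It is thus enough to obtain the bound $L(3\log T+8)$ for a strictly proper rule. Two lemmas about a single event come first.

**Lemma 1** *For $0\le\kappa\le1/L$ and all $q,q'\in\Delta(\Sigma)$,*
$$\sum_iq(i)\,e^{\kappa[s(q',i)-s(q,i)]}\le1.$$

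**Proof.** By continuity we may assume $\kappa L<1$. We use an iteration of Blahut–Arimoto type. Put $q_0=q'$ and
$$z_n=\kappa[s(q_n,\cdot)-s(q,\cdot)],\qquad q_{n+1}=q^{z_n},\qquad \phi_n=\log\sum_iq(i)e^{z_n(i)}.$$
The sensitivity bound gives $\|z_{n+1}\|\le\kappa L\|z_n\|$, so $\phi_n\to0$. By Jensen's inequality and properness,
$$\phi_{n+1}-\phi_n=\log\sum_iq_{n+1}(i)e^{\kappa[s(q_{n+1},i)-s(q_n,i)]}\ge0.$$
Hence $\phi_0\le0$. ∎

Let $\lambda=1/(3L)$. Call a distribution function *admissible* if it has a positive density whose logarithm is $\lambda$-Lipschitz.

**Lemma 2** *Let $p\in\Delta(\Sigma)$, and let $F_i$, $i\in\Sigma$, be admissible with densities $f_i$. For each $y\in\mathbb R$, the problem*
$$F_*(y)=\max_q\sum_ip(i)F_i\big(y+s(q,i)\big)$$
*has a unique solution $q_y$. Each map $w_i(y)=y+s(q_y,i)$ is an increasing bijection of $\mathbb R$. The function $F_*$ is admissible, and its density $f_*$ satisfies*
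$$q_y(i)=p(i)\,f_i(w_i(y))/f_*(y). \tag{4}$$

**Proof.** For fixed $y$, the map
$$z\mapsto\big(\log f_i(y+s(p^z,i))\big)_{i\in\Sigma}$$
is a contraction of $\mathbb R^\Sigma$ with constant $\lambda L=1/3$. Let $z_y$ be its fixed point. Define $q_y=p^{z_y}$, $w_i(y)=y+s(q_y,i)$ and $f_*(y)=\sum_ip(i)e^{z_y(i)}$. Then (4) holds. We check that these objects have the other stated properties.

The fixed point equation gives $\|z_y-z_{y'}\|\le\lambda|y-y'|+\frac13\|z_y-z_{y'}\|$. It follows that
$$|s(q_y,i)-s(q_{y'},i)|\le L\|z_y-z_{y'}\|\le\tfrac12|y-y'|.$$
So the difference quotients of $w_i$ lie in $[\frac12,\frac32]$, and $w_i$ is an increasing bijection.

Admissibility gives $f_i(w+u)\le f_i(w)e^{\lambda u}$ for $u\ge0$, and the reverse inequality for $u\le0$. Integrating, for every real $u$,
$$F_i(w+u)-F_i(w)\le f_i(w)\,(e^{\lambda u}-1)/\lambda.$$
Take any $q'$ and put $u_i=s(q',i)-s(q_y,i)$. By (4) and Lemma 1,
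$$\sum_ip(i)\big[F_i(w_i(y)+u_i)-F_i(w_i(y))\big]\le\frac{f_*(y)}\lambda\Big(\sum_iq_y(i)e^{\lambda u_i}-1\Big)\le0.$$
Thus $q_y$ is optimal. If $q'$ is also optimal, $e^{\lambda u_i}$ has mean $1$ under $q_y$. Its second moment is at most $1$, by Lemma 1 with $\kappa=2\lambda$. So $u_i=0$ on the support of $q_y$, and strict properness gives $q'=q_y$.

It remains to prove admissibility. The functions $w_i$ and $y\mapsto z_y(i)$ are Lipschitz, so they are all differentiable at almost every $y$. Fix such a point. By properness, $y'\mapsto\sum_iq_y(i)s(q_{y'},i)$ is maximized at $y'=y$. Its derivative there vanishes, which gives
$$\sum_iq_y(i)\,w_i'(y)=1. \tag{5}$$
By (4) and (5),
$$F_*'(y)=\sum_ip(i)f_i(w_i(y))\,w_i'(y)=f_*(y).$$
Since $F_*$ is locally Lipschitz with limits $0$ and $1$, it is a distribution function with density $f_*$. Finally, $z_y(i)=\log f_i(w_i(y))$ and $w_i'>0$, so $|\frac d{dy}z_y(i)|\le\lambda w_i'(y)$. Using (5) again,
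$$\big|(\log f_*)'(y)\big|=\Big|\sum_iq_y(i)\frac d{dy}z_y(i)\Big|\le\lambda\sum_iq_y(i)w_i'(y)=\lambda.$$
The function $\log f_*$ is Lipschitz, so it is $\lambda$-Lipschitz. ∎

**Step 1. The structure.** Let $F$ have density
$$f(y)=\Big(1-\frac1T\Big)\frac{e^{-|y|/(3L)}}{6L}+\frac1T\cdot\frac{e^{-|y|/(3LT)}}{6LT}.$$
It is admissible, and a draw $\xi$ from it has $\mathbb E|\xi|\le6L$. The quantity $6Lf(y)e^{|y|/(3LT)}$ lies in $[T^{-2},1]$, so
$$f(y)/f(y')\le e^{1/3}T^2\le1.4\,T^2\qquad\text{whenever }|y-y'|\le T. \tag{6}$$

Given a report $P$, set $F_\omega=F$ at every complete history $\omega$. Working backward, apply Lemma 2 at each history $v$ to the forecast $P_v$ and the functions $F_{vi}$. This yields an admissible $F_v$, with density $f_v$, and adjusted forecasts $q_{v,y}$.

For an initial wealth $y$ and a state $\omega$, define
$$y_0=y,\qquad y_t=y_{t-1}+s(q_{\omega_{<t},\,y_{t-1}},\omega_t),\qquad W^P(y,\omega)=y_T.$$
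The map $W^P(\cdot,\omega)$ is a composition of increasing bijections. Draw $\xi$ from $F$, independently of $\omega$, and let $X(P,\omega)$ be the unique solution of
$$W^P(-X,\omega)=\xi.$$
Given $\omega$, the probability that $X(P,\omega)>x$ is $F(W^P(-x,\omega))$.

The actual payment is $X$ truncated to $[0,T]$. Truncation leaves these probabilities unchanged for $0\le x<T$, makes them constant for other $x$, and does not increase $|X-S|$. We may therefore work with $X$ itself.

**Step 2. Incentive compatibility.** For fixed $y$, the adjusted forecasts depend only on the history. They define a distribution $R^P_y$ on states. Multiplying (4) along a path gives
$$R^P_y(\omega)=P(\omega)\,f(W^P(y,\omega))/f_\emptyset(y), \tag{7}$$
where $\emptyset$ is the empty history. In particular, $R^P_y$ and $P$ have the same support.

Let the belief be $P$ and the report $Q$. Let $y_t$ be the wealth process built from $Q$, started at $y$, and let $F_v$ be the functions built from $P$. By the definition of $F_v$, the process $F_{\omega_1\ldots\omega_t}(y_t)$ is a supermartingale under $P$. It is a martingale if $Q=P$. Hence
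$$\mathbb E_PF(W^Q(y,\omega))\le F_\emptyset(y)=\mathbb E_PF(W^P(y,\omega)).$$
With $y=-x$, this is (2).

Suppose equality holds. By uniqueness in Lemma 2 and induction on $t$, the two reports generate the same adjusted forecasts at all histories of positive $P$-probability. Then $R^Q_y=R^P_y$, and $W^Q(y,\cdot)=W^P(y,\cdot)$ on their common support. By (7), $Q$ is proportional to $P$, so $Q=P$. Thus, for $Q\ne P$, inequality (2) is strict for every $x\in[0,T)$.

**Step 3. Distortion.** Let the report be the belief $P$. Write $S=S(P,\omega)$ and $S_y=W^P(y,\omega)-y\in[0,T]$. Applying Lemma 1 at each date, first under $P$ and then under $R^P_y$, gives
$$\mathbb E_P\,e^{(S_y-S)/L}\le1,\qquad\mathbb E_{R^P_y}\,e^{(S-S_y)/L}\le1.$$
Summing (7) over states shows that $f_\emptyset(y)$ is an average of values of $f$ on $[y,y+T]$. By (6) and (7), $P\le1.4\,T^2R^P_y$. Therefore, for every $y$,
$$\mathbb E_P\,e^{|S_y-S|/L}\le1+1.4\,T^2.$$
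Condition on $\xi$, and put $\Delta=\max_{j=0,\ldots,T}|S_{\xi-j}-S|$. By Jensen's inequality,
$$\mathbb E[\Delta\mid\xi]\le L\log\big((T+1)(1+1.4\,T^2)\big)\le L(3\log T+1).$$

Let $Z=X+\xi=S_{-X}\in[0,T]$. Because $W^P(\cdot,\omega)$ is increasing, $Z\ge j$ implies $S_{\xi-j}\ge j$, and $Z\le j$ implies $S_{\xi-j}\le j$. Taking $j=\lfloor Z\rfloor$ and $j=\lceil Z\rceil$ gives $|Z-S|\le\Delta+1$. Hence
$$\mathbb E|X-S|\le6L+1+L(3\log T+1)\le L(3\log T+8).\qquad∎$$

### Proof of Theorem 2

The first lemma serves for the upper bound and the second for the lower bound.

**Lemma 3** *Let $\tilde s$ be proper, with values in $[-1,1]$ and sensitivity at most $L$, where $L\ge1$. Suppose that for every $q$, when $i$ is drawn from $q$, the difference $s(q,i)-\tilde s(q,i)$ has mean at most $b$ in absolute value and standard deviation at most $\nu$. Then some strictly first order incentive compatible structure with payments in $[0,T]$ has distortion, relative to $s$, at most*
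$$2L(3\log T+9)+Tb+\sqrt T\,\nu.$$

**Proof.** Apply Theorem 1 to $(1+\tilde s)/2$, obtaining $X$, and pay $\max\{0,2X-T\}$. Strict incentive compatibility survives because (2) is strict for $X$ at every $x\in[0,T)$. The variable $2X-T$ is within $2L(3\log T+9)$ of the total score $\tilde S$ in mean. Under truthful reporting, $S-\tilde S$ is the sum of a term bounded by $Tb$ and a centered martingale with variance at most $T\nu^2$. Finally, truncation at $0$ does not increase the distance to $S$. ∎

Call $\psi$ a *test function* if it is a finite linear combination of functions $\min\{\cdot,x\}$.

**Lemma 4** *Fix a second order incentive compatible structure, a test function $\psi$, and beliefs $A$ and $B$. For $a\in[0,1]$, let $U_A(a)$ and $U_B(a)$ be the expectations of $\psi(X(aA+(1-a)B,\omega))$ under $A$ and under $B$. Put*
$$\Gamma(a)=aU_A(a)+(1-a)U_B(a).$$
*Then $\Gamma$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$, and almost everywhere*
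$$\big(\Gamma(a)/a\big)'=-U_B(a)/a^2. \tag{8}$$
*In particular, if $\psi\ge0$, then $\Gamma(a)\ge a\Gamma(1)$.*

**Proof.** First let $\psi=\min\{\cdot,x\}$. By (3),
$$\Gamma(a)=\max_{a'}\{aU_A(a')+(1-a)U_B(a')\}.$$
So $\Gamma$ is finite, convex and lower semicontinuous on $[0,1]$. It is therefore continuous, and locally Lipschitz in the interior. Wherever it is differentiable, $\Gamma'=U_A-U_B$, which gives (8). The regularity properties and (8) extend to linear combinations. If $\psi\ge0$, then $\Gamma(a)/a$ is nonincreasing on $(0,1]$. ∎

From now on events are binary. The slope $\sigma(q)=s(q,1)-s(q,0)\in[-1,1]$ is a subgradient of $g$ at $q$, and $g$ is 1-Lipschitz. We first note that, for some $c_0>0$ and all small $\eta$,
$$J(\eta)\ge c_0\eta^2. \tag{9}$$
Indeed, since $g$ is not affine, there are $0<p<p'<1$ with $\sigma(p)<\sigma(p')$. Take an arithmetic progression with step $h$, a small constant multiple of $\eta$, that extends about two steps beyond $[p,p']$ on each side. The second differences of $g$ along it sum to at least $h(\sigma(p')-\sigma(p))$. There are $O(1/h)$ of them, and each is at most $2J(\eta)$. This proves (9).

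Set $\eta=\sqrt{\log T/T}$ and $J=J(\eta)$. By (9), $D_T=TJ\ge c_0\log T$.

**Step 1. Upper bound.** We smooth $g$ and apply Lemma 3. Let
$$n=\lceil\pi/\eta\rceil,\qquad\theta=\pi/(2n),\qquad q_j=\sin^2(j\theta)\quad(0\le j\le n).$$
The cell $[q_{j-1},q_j]$ has length $\ell_j=\sin\theta\,\sin((2j-1)\theta)$. For $1\le j<n$, put $\rho_j=\frac12\min\{\ell_j,\ell_{j+1}\}$. We need two properties of this grid.

First, an interval $[\sin^2\alpha,\sin^2\beta]$ with $0\le\alpha<\beta\le\pi/2$ has half-length $\frac12\sin(\beta-\alpha)\sin(\alpha+\beta)$. Its midpoint $r$ satisfies $\sqrt{r(1-r)}\ge\frac12\sin(\alpha+\beta)$. Since $2\theta\le\eta$, any cell, or union of two adjacent cells, is allowed in the definition of $J$. On such an interval the chord of $g$ exceeds $g$ by at most $J$ at the midpoint. By concavity of the difference, it exceeds $g$ by at most $2J$ everywhere.

Second,
$$\sqrt{q(1-q)}\le6n\rho_j\qquad\text{for }q\in[q_{j-1},q_{j+1}]. \tag{10}$$
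To see this, write $q=\sin^2\alpha$, and let $\beta$ be either of $(2j\pm1)\theta$. Then $|2\alpha-\beta|\le3\theta$ and $\sin\beta\ge\sin\theta\ge2\theta/\pi=1/n$. So
$$\sqrt{q(1-q)}=\tfrac12\sin2\alpha\le\tfrac12(\sin\beta+3\theta)\le3\sin\beta\le3n\sin\theta\sin\beta.$$

Let $\hat g$ be the piecewise linear interpolation of $g$ on the grid. Let $\sigma_j$ be its slope on cell $j$, and put $\kappa_j=\sigma_{j+1}-\sigma_j\ge0$. The first property gives $0\le\hat g-g\le2J$. At $q_j$, the chord over $[q_{j-1},q_{j+1}]$ exceeds $g$ by $\kappa_j\ell_j\ell_{j+1}/(\ell_j+\ell_{j+1})\ge\kappa_j\rho_j$. Hence
$$\kappa_j\rho_j\le2J. \tag{11}$$

Obtain $\tilde g$ from $\hat g$ by replacing each kink with the tangent parabolic arc on $[q_j-\rho_j,q_j+\rho_j]$. These intervals have disjoint interiors. On the $j$th one, $\tilde g''=\kappa_j/(2\rho_j)$ and $0\le\tilde g-\hat g\le\kappa_j\rho_j/4$. By (10) and (11),
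$$|\tilde g-g|\le3J,\qquad q(1-q)\,\tilde g''(q)\le36n^2J\quad\text{almost everywhere}.$$

The function $\tilde g$ is convex and continuously differentiable, with values in $[0,1]$ and slopes in $[-1,1]$. So $\tilde s(q,i)=\tilde g(q)+(i-q)\tilde g'(q)$ is proper, with values in $[-1,1]$. Its derivative with respect to the log odds of $q$ is $(i-q)q(1-q)\tilde g''(q)$. Passing from $q$ to $q^z$ changes the log odds by at most $2\|z\|$, and leaves $q=0$ and $q=1$ fixed. Thus $\tilde s$ has sensitivity at most $L=1+72n^2J$.

Under $q$, the difference $s-\tilde s$ has mean $g(q)-\tilde g(q)$ and standard deviation $\sqrt{q(1-q)}\,|\sigma(q)-\tilde g'(q)|$. On cell $j$ with $1<j<n$, both slopes lie in $[\sigma_{j-1},\sigma_{j+1}]$. By (10) and (11), the standard deviation there is at most
$$6n(\rho_{j-1}\kappa_{j-1}+\rho_j\kappa_j)\le24nJ.$$
On the two end cells it is at most $2\theta=\pi/n$. Lemma 3 now bounds the distortion by
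$$2(1+72n^2J)(3\log T+9)+3TJ+\sqrt T\,(24nJ+\pi/n).$$
Since $n^2$ is of order $T/\log T$, this is $O(TJ+\log T)=O(D_T)$.

**Step 2. A family of beliefs.** We turn to the lower bound. Let $r$ and $h$ attain the maximum defining $J$. Choose $p_0,p_1$, independently of $T$, with $\gamma=g(p_1)-g(p_0)>0$. Put
$$m=\Big\lfloor\frac1{8\eta^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{\log_2T}5\Big\rfloor,\qquad K=2^k,\qquad\ell=\lfloor T^{3/4}\rfloor,\qquad N=T-mk-k.$$
For large $T$, we have $T/30\le mk\le T/20$ and $K\ell\le N$. Number the sign vectors $\tau\in\{-1,1\}^k$ as $\iota(\tau)=0,\ldots,K-1$. Under the belief $P^\tau$ the events are independent and fall into three phases:

- The first phase has $k$ blocks of $m$ events. Those in block $j$ have probability $r+\tau_jh$.
- The next $k$ outcomes are deterministic and spell out $\tau$.
- Of the last $N$ events, the first $\iota(\tau)\ell$ have probability $p_1$, and the others have probability $p_0$.

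Let $P$ be the uniform mixture of the $P^\tau$, and write $G(Q)=\mathbb E_QS(Q,\omega)$. We claim that
$$\frac1K\sum_\tau G(P^\tau)-G(P)\ge\frac{mkJ}2. \tag{12}$$
At each history, the forecast of $P$ is the posterior average of the forecasts of the $P^\tau$. By convexity of $g$, every date contributes a nonnegative amount to the left side of (12).

Consider a date in block $j$, and let $w$ be the posterior probability that $\tau_j=1$. The contribution is the expectation of
$$wg(r+h)+(1-w)g(r-h)-g\big(r+(2w-1)h\big).$$
This expression is concave in $w$, vanishes at $0$ and $1$, and equals $J$ at $1/2$. It is therefore at least $2\min\{w,1-w\}J$.

The expectation of $2\min\{w,1-w\}$ is one minus the total variation distance between the two laws of the earlier outcomes in the block. The Bernoulli laws with parameters $r\pm h$ have relative entropy at most $h^2/(r(1-r))\le\eta^2$ with respect to the one with parameter $r$. By Pinsker's inequality and the triangle inequality, the distance is at most $2\sqrt{m\eta^2/2}\le1/2$. Each of the first $mk$ dates thus contributes at least $J/2$, which proves (12).

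**Step 3. Separating the scores.** Put $u=T^{2/3}$ and
$$c_\tau=mk\,g(r)+Ng(p_0)+\iota(\tau)\ell\gamma.$$
Consider a state in the support of $P^\tau$, and either of the reports $P^\tau$ and $P$. The forecasts in the first phase lie in $[r-h,r+h]$, and those in the last phase are the same for the two reports. So the sum of $g$ over the $T$ forecasts is within $T\eta+k=o(u)$ of $c_\tau$.

Under truthful reporting, the score differs from this sum by a martingale with increments bounded by $1$. By Azuma's inequality, for large $T$,
$$|S-c_\tau|\le u\quad\text{except with probability }2e^{-T^{1/3}/8}. \tag{13}$$
This holds under $P^\tau$ with report $P^\tau$. It also holds under $P$ with report $P$, where $\tau$ is read from the state.

Define the nonnegative test functions
$$\psi_\tau(y)=2\min\{y,c_\tau+u\}-\min\{y,c_\tau-u\}-\min\{y,c_\tau+3u\}.$$
Each is 1-Lipschitz, vanishes outside $[c_\tau-u,c_\tau+3u]$, and equals $y-c_\tau+u$ when $|y-c_\tau|\le u$. For large $T$ we have $\ell\gamma>4u$. The supports are then disjoint, and $\psi=\sum_\tau\psi_\tau$ is 1-Lipschitz as well.

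Take a second order incentive compatible structure with distortion $d$. Apply Lemma 4 to $\psi_\tau$, with $A=P^\tau$, $B$ the average of the other $K-1$ beliefs, and $a=1/K$. Summing over $\tau$,
$$\mathbb E_P\,\psi(X(P,\omega))\ge\frac1K\sum_\tau\mathbb E_{P^\tau}\,\psi_\tau(X(P^\tau,\omega)).$$
Replacing payments by scores changes each side by at most $d$. Let $\bar c$ be the average of the $c_\tau$. By (13), and because scores are bounded by $T$,
$$G(P)-\bar c+u+2d\ge\frac1K\sum_\tau G(P^\tau)-\bar c+u-o(1).$$
With (12), this gives $2d\ge TJ/60-o(1)$. Since $TJ\ge c_0\log T$, the lower bound follows. ∎

### Proof of Corollary 1

Because $g$ is 1-Lipschitz, $J(\eta)\le\eta/2$. Together with (9) and Theorem 2, this gives the first assertion. Since $J$ is nondecreasing, $D_T=O(\log T)$ is equivalent to $J(\eta)=O(\eta^2)$ as $\eta\to0$.

Suppose $g+MH$ is concave, where necessarily $M>0$. The gap in the definition of $J$ is then at most $M$ times the average relative entropy of $r\pm h$ with respect to $r$. So $J(\eta)\le M\eta^2$.

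Conversely, suppose $J(\eta)\le M\eta^2$ for small $\eta$. On compact subsets of $(0,1)$ and for small $h$,
$$\frac{g(r+h)+g(r-h)-2g(r)}{h^2}\le\frac{2M}{r(1-r)}=-2MH''(r).$$
Letting $h\to0$ shows that $(g+2MH)''\le0$ in the sense of distributions. ∎

### Proof of Theorem 3

Call the first $k=\lfloor T/2\rfloor$ outcomes the head and the others the tail. Let $\mu$ be the uniform law on heads. Fix a head $v$, a law $R$ for the tail, and a test function $\psi$. Let $V_1(v,R)$ and $V_0(v,R)$ be the expectations of $\psi(X)$ under $\delta_v\otimes R$, when the report is $\delta_v\otimes R$ and $\mu\otimes R$ respectively.

Apply Lemma 4 with $A=\delta_v\otimes R$, and with $B$ uniform on the states whose head is not $v$. The structure is path-based, so $U_B(a)$ does not depend on $R$ for $0<a<1$. For the same reason, $U_A(2^{-k})=V_0(v,R)$. Also $U_A(1)=V_1(v,R)$. Integrating (8) from $2^{-k}$ to $1$ shows that $V_1(v,R)-V_0(v,R)$ does not depend on $R$.

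Choose $p_0,p_1$ with $g(p_1)>g(p_0)$. Under $R_j$, let the tail events be independent with probability $p_j$. Let $\bar V_{ij}$ be the average of $V_i(v,R_j)$ over $v$. Then
$$\bar V_{11}-\bar V_{01}=\bar V_{10}-\bar V_{00}. \tag{14}$$
Each of the four terms is an average over truthful reports. With $v$ uniform, the corresponding score is a sum of $T$ independent terms in $[0,1]$. Its mean is $\alpha_i+\beta_j$, where
$$\alpha_1=k\,\frac{g(0)+g(1)}2,\qquad\alpha_0=k\,g(\tfrac12),\qquad\beta_j=(T-k)g(p_j).$$
Since $g$ is convex and not affine, $\alpha_1-\alpha_0$ and $\beta_1-\beta_0$ are both at least a positive multiple of $T$.

Take $\psi(y)=\min\{y,T\}-\min\{y,x\}$ with $x=\max\{\alpha_1+\beta_0,\alpha_0+\beta_1\}$. If the distortion is $d$, each $\bar V_{ij}$ is within $d+\sqrt T$ of $\psi(\alpha_i+\beta_j)$. Three of these four values are zero, so (14) gives
$$\min\{\alpha_1-\alpha_0,\ \beta_1-\beta_0\}=\psi(\alpha_1+\beta_1)\le4(d+\sqrt T).\qquad∎$$

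### Proof of Theorem 4

Write $\pi(a,q)=\sum_iq(i)\pi(a,i)$, and let $\beta=\sqrt{T\log m/\log T}\ge1$. Let $\alpha=\alpha(q)$ be the mixed action with $\alpha_a$ proportional to $e^{\beta\pi(a,q)}$. Define
$$\tilde s(q,i)=\sum_a\alpha_a\pi(a,i)-\frac1\beta\sum_a\alpha_a\log(m\alpha_a).$$
Among all mixed actions, $\alpha(q)$ maximizes the expectation of this expression under $q$. So $\tilde s$ is proper, and its expected score is within $(\log m)/\beta$ of $g(q)$. Comparison with the uniform mixture shows that the subtracted term lies in $[0,1]$. Hence $\tilde s$ has values in $[-1,1]$.

Along the curve $q^{\tau z}$, two applications of (1) give $\sum_a|d\alpha_a/d\tau|\le\beta\|z\|$. Because these derivatives sum to zero,
$$\frac d{d\tau}\tilde s(q^{\tau z},i)=\sum_a\frac{d\alpha_a}{d\tau}\big[\pi(a,i)-\pi(a,q^{\tau z})\big].$$
Thus $\tilde s$ has sensitivity at most $\beta$. Lemma 3 bounds the distortion by
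$$2\beta(3\log T+9)+\frac{T\log m}\beta+2\sqrt T=O\big(\sqrt{T\log T\log m}\big).\qquad∎$$

## References

Allen, F. (1987). Discovering personal probabilities when utility functions are unknown. *Management Science* 33.

Azrieli, Y., C. P. Chambers, and P. J. Healy (2018). Incentives in experiments: A theoretical analysis. *Journal of Political Economy* 126.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, Y., S. Feng, G. Schoenebeck, and F.-Y. Yu (2026). Information elicitation by ordinal agreement. arXiv:2611.08366.

Ditzian, Z. and V. Totik (1987). *Moduli of Smoothness*. Springer.

Hossain, T. and R. Okui (2013). The binarized scoring rule. *Review of Economic Studies* 80.

Kadane, J. B. and R. L. Winkler (1988). Separating probability elicitation from utilities. *Journal of the American Statistical Association* 83.

Karni, E. (2009). A mechanism for eliciting probabilities. *Econometrica* 77.

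Lambert, N. S. (2011). Probability elicitation for agents with arbitrary risk preferences. Working paper.

Liu, Y. and R. Saona (2026). Proper and optimal scoring rules for risk-averse agents. arXiv:2611.30563.

Peysakhovich, A. and M. Plagborg-Møller (2012). A note on proper scoring rules and risk aversion. *Economics Letters* 117.

Pomatto, L., P. Strack, and O. Tamuz (2020). Stochastic dominance under independent noise. *Journal of Political Economy* 128.

Roth, A. E. and M. W. K. Malouf (1979). Game-theoretic models and the role of information in bargaining. *Psychological Review* 86.

van Erven, T., M. D. Reid, and R. C. Williamson (2012). Mixability is Bayes risk curvature relative to log loss. *Journal of Machine Learning Research* 13.

Vovk, V. (1998). A game of prediction with expert advice. *Journal of Computer and System Sciences* 56.

Wilson, R. (1968). The theory of syndicates. *Econometrica* 36.

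Winkler, R. L. and A. H. Murphy (1970). Nonlinear utility and the probability score. *Journal of Applied Meteorology* 9.

Zhang, Y., S. Xu, D. Pennock, and G. Schoenebeck (2025). Stochastically dominant peer prediction. arXiv:2506.02259.
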